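# ADAPTIVE ESTIMATION OF A QUADRATIC FUNCTIONAL OF A DENSITY UNDER AN ARBITRARY RATE OF ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional $\int f^2$ is estimated from $n$ terms of a stationary sequence. The marginal density $f$ is bounded and lies in a Besov body, and the $\beta$-mixing coefficients are dominated by an arbitrary nonincreasing sequence $b_k\to0$. We determine the minimax quadratic risk up to constant factors, in the risk and in the sample size, which do not depend on $(b_k)$. We also build an estimator that uses neither the smoothness nor the mixing rate. If $\sum b_k\log^6k<\infty$, its only loss is that $n$ becomes $n/\sqrt{\log n}$ in the nonparametric term of the risk. When this term is polynomially larger than $1/n$, the loss is unavoidable for estimators that keep the parametric rate on smooth densities. Below smoothness $1/4$, the adaptive rates obtained by Laurent for independent data are attainable if and only if $\sum kb_k<\infty$. The upper bounds rest on Feige's inequality for sums of nonnegative variables.

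**Mathematics Subject Classification.** 62G05, 62G20, 62M09.

**Keywords and phrases.** Adaptive estimation, quadratic functionals, absolute regularity, Besov bodies, minimax risk.

## 1. Introduction

Let $X_1,\dots,X_n$ be consecutive terms of a strictly stationary real sequence with a bounded marginal density $f$. We study the estimation of $\theta=\int_{\mathbb R}f^2$ when neither the smoothness of $f$ nor the strength of the dependence is known.

For independent observations and smoothness $\alpha$, Bickel and Ritov [2] showed that efficient estimation is possible if $\alpha>1/4$, and that the optimal rate is $n^{-4\alpha/(1+4\alpha)}$ otherwise (see also Birgé and Massart [3]). Efromovich and Low [10] proved that adaptation to $\alpha<1/4$ costs a logarithmic factor. Laurent [16] carried the penalized method of Laurent and Massart [17] over to densities. Over Besov bodies of bounded densities, her estimator is efficient for $\alpha>1/4$ and converges at the rate $(\sqrt{\log n}/n)^{4\alpha/(1+4\alpha)}$ for $\alpha\le1/4$.

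Giné and Nickl [12] later obtained comparable results with kernels, and Cleanthous, Georgiadis and Lepski [8] treated multivariate Nikolskii classes. Gaussian models are studied by Cai and Low [5] and Klemelä [15]. The three adaptive density results [8, 12, 16] all use exponential inequalities for $U$-statistics of independent variables.

For dependent observations, Källberg, Leonenko and Seleznjev [14] recover the independent rates in probability for $m$-dependent sequences, under a condition on four-dimensional densities. Sang, Sang and Xu [19] do so for short memory linear processes. In both papers the bandwidth giving the nonparametric rate depends on the smoothness. Chesneau, Kachour and Navarro [7] study an adaptive wavelet estimator under mixing conditions.

Here we remove independence from Theorem 1 of [16]. We keep its classes of densities and assume only that the $\beta$-mixing coefficients satisfy $\beta(k)\le b_k$, for some nonincreasing sequence $b_k\to0$. This sequence need not be polynomial, regularly varying or summable. Joint densities need not exist.

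- We give the minimax risk for every such sequence, up to constant factors in the risk and in the sample size. This yields necessary and sufficient conditions for the parametric rate.
- We build a single estimator, depending on the data only. If $\sum b_k\log^6k<\infty$, it attains the minimax risk with $n$ replaced by $n/\sqrt{\log n}$ in the nonparametric term, and it is asymptotically linear when that term is $o(1/n)$. For independent data it has all the properties stated in Theorem 1 of [16].
- For $\alpha\le1/2$, we show that this replacement is forced on any estimator whose risk on smooth densities is polynomially smaller than the nonparametric term.

The main device is a low quantile of block means, which replaces the penalty of [16]. By an inequality of Feige [11], such a quantile is almost a lower confidence bound, whatever the variance. This use of the inequality goes back to [11], and appears in reinforcement learning in Cassel and Rosenberg [6]. We combine it with the coupling of Berbee [1], the variance inequality of Viennet [21], medians of independent estimates [18] and sample splitting as in Schick [20].

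Section 2 constructs the estimators and Section 3 states the results. Section 4 gives the oracle inequality behind Theorem 1. The proofs occupy Section 5, and the lemmas are proved in the Appendix.

## 2. Estimation *via* quantiles of block means

Let $\phi=\mathbb 1_{[0,1)}$ and $\psi=\mathbb 1_{[0,1/2)}-\mathbb 1_{[1/2,1)}$. For $j\in\mathbb N$ and $k\in\mathbb Z$, put $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$ and $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$. We denote by $f_J$ the orthogonal projection of $f$ on the span of $(\phi_{J,k})_k$, and set
$$e_J=\|f-f_J\|_2^2=\theta-\int f_J^2 .$$
The Besov body of [16] is defined by
$$\sum_{k\in\mathbb Z}\Big(\int f\psi_{j,k}\Big)^2\le R^22^{-2j\alpha}\quad\text{for all }j\ge0.\tag{1}$$
It implies $e_J\le C(\alpha)R^22^{-2J\alpha}$.

For $k\ge1$, $\beta(k)$ is the total variation distance (the supremum over events) between the law of $\big((X_i)_{i\le0},(X_i)_{i\ge k}\big)$ and the product of its two marginals. An *envelope* is a nonincreasing sequence $b=(b_k)_{k\ge0}$ with $b_0=1$ and $b_k\to0$.

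We write $\mathcal P_\alpha=\mathcal P(\alpha,R,M,b)$ for the set of stationary laws such that $f$ satisfies (1), $\|f\|_\infty\le M$, and $\beta(k)\le b_k$ for all $k\ge1$. The subset where the left side of (1) vanishes for all $j$ is denoted by $\mathcal P_\infty$. It is contained in every $\mathcal P_\alpha$.

For a finite set $F$ of indices, let
$$P_Fu=\frac1{|F|}\sum_{i\in F}u(X_i),\qquad Pu=\int uf,\qquad \nu_F=P_F-P,\qquad \widehat f_{F,J}=\sum_k(P_F\phi_{J,k})\phi_{J,k}.$$

If the observations in two blocks $I$ and $H$ are independent, then $P_H\widehat f_{I,J}$ has mean $\theta-e_J\le\theta$. As in [16, 17], this suggests maximizing over $J$ a lower confidence bound for $\theta-e_J$. Subtracting a penalty would require the size of the fluctuations, which depends on the unknown mixing rate. We use instead many blocks $H$ and keep a low quantile.

**The statistic $S(g)$.** Set
$$\Lambda=\log n,\qquad K=128\lceil6\Lambda\rceil,\qquad \mathcal J=\{J\in\mathbb N:2^J\le n^2\}.$$
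Let $m$ be the largest power of 2 with $Km\le n/50$, and let $N=Km$, so that $n/100<N\le n/50$. We take $n$ large enough for $m\ge2$.

A *stretch* is a set of $3N$ consecutive indices. It consists of an interval $I$ of length $N$, followed by intervals $H_1,\dots,H_K$ of length $m$, each preceded by $m$ unused indices. For $q\in\mathcal Q=\{1,2,4,\dots,m/2\}$, cut $H_r$ into runs of length $q$ and keep the first, the third, and so on. This gives a set $H_{r,q}$ of $m/2$ indices.

For a bounded function $g$, let $S_{J,q}(g)$ be the $(K/32)$-th smallest of the numbers
$$S_{J,q,r}=P_{H_{r,q}}(\widehat f_{I,J}-g)-P_Ig,\qquad r=1,\dots,K,$$
and define
$$S(g)=\max_{J\in\mathcal J}\ \min_{q\in\mathcal Q}\ S_{J,q}(g).$$
This estimates $\theta-2Pg$. The maximum adapts to the smoothness and the minimum adapts to the dependence. The function $g$ serves to remove the linear fluctuations.

**Adaptive estimation of $\int f^2$.** Let $I_0=\{1,\dots,\lceil n/2\rceil\}$. After $I_0$, place two intervals $I_1,I_2$ of length $N$ and five stretches, each of these seven sets being preceded by $N$ unused indices. This takes $24N$ indices. The five stretches give statistics $S^{(1)}(g),\dots,S^{(5)}(g)$.

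Let $g_j=\min(\widehat f_{I_1,j},\Lambda)$, and let $\widehat g$ be the first $g_j$, $j\in\mathcal J$, that minimizes $\|g_j\|_2^2-2P_{I_2}g_j$. Let $\widetilde\theta$ be the point of $[-\Lambda,\Lambda]$ closest to
$$2P_{I_0}\widehat g+\operatorname{median}\big(S^{(1)}(\widehat g),\dots,S^{(5)}(\widehat g)\big).$$
The same construction on the reversed sample, with a first block of length $\lfloor n/2\rfloor$, gives $\widetilde\theta'$. Our estimator is
$$\widehat\theta=\frac{\lceil n/2\rceil}{n}\widetilde\theta+\frac{\lfloor n/2\rfloor}{n}\widetilde\theta'.\tag{2}$$
When $M$ is known, we also consider the simpler estimator
$$\check\theta=\min\Big(M,\ \operatorname{median}\big(S^{(1)}(0),\dots,S^{(5)}(0)\big)\Big).$$

## 3. Main results

For an envelope $b$ and an integer $T\ge1$, set
$$s(T)=\sum_{k=0}^{T-1}b_k,\qquad v(T)=\sum_{k=0}^{T-1}(2k+1)b_k.$$
The risks are expressed through two nonincreasing functions of $x>0$:
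$$\Psi_\alpha(x)=\inf_{T\ge1}\Big[b_T^2+\Big(\frac{v(T)}{x^2}\Big)^{\frac{4\alpha}{1+4\alpha}}\Big],\qquad \Phi(x)=\inf_{T\ge1}\Big[b_T^2+\frac{s(T)}x\Big].$$
Multiplying $x$ by a constant changes them by bounded factors only. We write
$$\mathcal R(U_n,\mathcal P)=\sup_{\mathcal P}\mathbb E(U_n-\theta)^2,\qquad L_n=\frac2n\sum_{i=1}^n\big(f(X_i)-\theta\big).$$

**Theorem 1.** *Let $\alpha,R,M>0$ and let $b$ be an envelope. There are constants $C=C(\alpha,R,M)$ and $n_0(M)$ such that the following holds for $n\ge n_0(M)$.*

*(i) The estimator (2), which depends on none of $\alpha,R,M,b$, satisfies*
$$\mathcal R(\widehat\theta,\mathcal P_\alpha)\le C\Big[\Psi_\alpha\Big(\frac n{\sqrt{\log n}}\Big)+\frac{s(n)\log^6n}{n}\Big].$$

*(ii) If $\sum_{k\ge1}b_k\log^6k<\infty$, then*
$$\sup_{\mathcal P_\alpha}\mathbb E\big(\widehat\theta-\theta-L_n\big)^2\le C\,\Psi_\alpha\Big(\frac n{\sqrt{\log n}}\Big)+o\Big(\frac1n\Big),\tag{3}$$
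*and $\mathcal R(\widehat\theta,\mathcal P_\alpha)=O\big(\Psi_\alpha(n/\sqrt{\log n})+1/n\big)$. If moreover $n\Psi_\alpha(n/\sqrt{\log n})\to0$, then for each law in $\mathcal P_\alpha$,*
$$\sqrt n(\widehat\theta-\theta)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad n\mathbb E(\widehat\theta-\theta)^2\to\sigma^2=4\sum_{k\in\mathbb Z}\operatorname{Cov}\big(f(X_0),f(X_k)\big).$$

*(iii) If $b_k=O(k^{-a})$ for some $a>\max\big(2,2\alpha(1+4\alpha)\big)$, the left side of (3) is $O\big((\sqrt{\log n}/n)^{8\alpha/(1+4\alpha)}\big)$.*

*(iv) For every envelope, the estimator $\check\theta$, which depends on $M$ only, satisfies*
$$\mathcal R(\check\theta,\mathcal P_\alpha)\le C\Big[\Psi_\alpha\Big(\frac n{\sqrt{\log n}}\Big)+\Phi\Big(\frac n{\log n}\Big)+b_{\lfloor n/100\rfloor}\Big].$$

These bounds are to be compared with the minimax risk $\mathcal R_n^*=\inf_{U_n}\mathcal R(U_n,\mathcal P_\alpha)$.

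**Theorem 2.** *For all $\alpha,R,M>0$ there are $c,C>0$ such that, for every envelope and every $n\ge20$,*
$$c\big[\Psi_\alpha(n)+\Phi(n)+b_{2n}\big]\le\mathcal R_n^*\le C\big[\Psi_\alpha(n)+\Phi(n)+b_{\lfloor n/20\rfloor}\big].$$

The next result accounts for the factor $\sqrt{\log n}$.

**Theorem 3.** *Let $0<\alpha\le1/2$ and $R,M>0$. There is $c>0$ such that, for every envelope, every estimator $U_n$ and every $t\in[1,n^2]$,*
$$\mathcal R(U_n,\mathcal P_\alpha)+e^t\,\mathcal R(U_n,\mathcal P_\infty)\ge c\,\Psi_\alpha(n/\sqrt t).\tag{4}$$
*In particular, if $\mathcal R(U_n,\mathcal P_\infty)=O(n^{-\eta}\Psi_\alpha(n))$ for some $\eta>0$, then*
$$\liminf_{n\to\infty}\frac{\mathcal R(U_n,\mathcal P_\alpha)}{\Psi_\alpha(n/\sqrt{\log n})}>0.$$

**Corollary 1.** *Fix $R,M>0$ and an envelope $b$.*

*(i) For $\alpha<1/4$, the following statements are equivalent:*

- *$\sum kb_k<\infty$;*
- *$\mathcal R^*_n=O(n^{-8\alpha/(1+4\alpha)})$;*
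- *some estimator has risk $O(1/n)$ over $\mathcal P_\infty$ and $O\big((\sqrt{\log n}/n)^{8\alpha/(1+4\alpha)}\big)$ over $\mathcal P_\alpha$.*

*(ii) One has $\mathcal R_n^*=O(1/n)$ exactly in the following cases:*

- *$\alpha=1/4$ and $\sum kb_k<\infty$;*
- *$1/4<\alpha<1/2$ and $b_k=O(k^{-4\alpha/(6\alpha-1)})$;*
- *$\alpha\ge1/2$ and $\sum b_k<\infty$.*

**Comments.**

1) If $\sum kb_k<\infty$, then $\Psi_\alpha(x)\asymp x^{-8\alpha/(1+4\alpha)}$. Theorem 1(ii) then gives the adaptive rates of [16] for $\alpha\le1/4$, and asymptotic normality for $\alpha>1/4$. Part (iii) gives the remainder bound of [16] for every $\alpha>0$, for instance under geometric mixing.

2) The two sides in Theorem 2 have the same order for every summable envelope, since then $b_k=o(1/k)$, while $\Phi(n)\ge1/n$. They also have the same order whenever $b_{2k}\ge c'b_k$ for some $c'>0$. In general, the upper bound for $n$ observations is at most a constant times the lower bound for $\lfloor n/40\rfloor$ observations.

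3) If $b_k=O(k^{-a})$ with $0<a<2$, the choice $T=\lceil x^{\gamma/a}\rceil$ gives
$$\Psi_\alpha(x)=O(x^{-2\gamma}),\qquad \frac1\gamma=\frac12+\frac1a+\frac1{4\alpha}.\tag{5}$$
Hence the condition $n\Psi_\alpha(n/\sqrt{\log n})\to0$ holds for every summable envelope if $\alpha>1/2$. For $1/4<\alpha\le1/2$, it holds if $b_k=O(k^{-a})$ with $a>4\alpha/(6\alpha-1)$.

4) Suppose that $\sum b_k\log^6k<\infty$. Then $\widehat\theta$ has risk $O(1/n)$ over $\mathcal P_\infty$, by Comment 3. If $\Psi_\alpha(n)\ge n^{-1+\eta}$ for some $\eta>0$, then $\alpha<1/2$ (Lemma 4 below), and Theorem 3 shows that no estimator with this property improves on the rate of $\widehat\theta$ over $\mathcal P_\alpha$.

5) The formulas also settle borderline and slow rates of mixing. For $b_k=(1+k)^{-2}$ and $\alpha<1/4$, the minimax risk has order $(\sqrt{\log n}/n)^{8\alpha/(1+4\alpha)}$, and the adaptive risk has order $(\log n/n)^{8\alpha/(1+4\alpha)}$. For $b_k=\log^{-a}(e+k)$, the minimax risk has order $\log^{-a}n$ for every $\alpha$, and $\check\theta$ attains it.

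6) We do not claim that the logarithmic factors in the second terms of (i) and (iv) are optimal. Nor do we identify the cost of adaptation when $\Psi_\alpha(n)$ is within a factor $n^{o(1)}$ of the minimax risk over $\mathcal P_\infty$. The numerical constants of Section 2 were chosen for the proofs and are too large for practical use.

## 4. An oracle inequality

Theorem 1(i)–(iii) follows from a bound that requires no smoothness. For $\delta\ge0$, put
$$\omega_n(\delta)=\frac1n\sum_{k=0}^{n-1}\min(b_k,\delta).$$
This function is concave and nondecreasing. Let $\epsilon_n\in[1/n,1]$ be the positive solution of $\omega_n(\epsilon)=\epsilon^2$, and let
$$\delta_n=\min_{j\in\mathcal J}\big[e_j+2^js(n)/n\big].$$

**Proposition 1.** *Assume that $\|f\|_\infty\le M$ and that $\beta(k)\le b_k$ for an envelope $b$. If $m\ge2$ and $\log n\ge2M$, then*
$$\mathbb E\big(\widehat\theta-\theta-L_n\big)^2\le C\inf_{J\in\mathcal J,\,T\ge1}\Big[\|f-f_J\|_2^4+M^2b_T^2+\frac{M2^Jv(T)\log n}{n^2}\Big]+C\,\omega_n(\delta_n+\epsilon_n)\log^6n,$$
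*where $C$ is an absolute constant.*

**Comments.**

1) For independent data, take $b_k=0$ for $k\ge1$, and $T=1$. The infimum is then that of Proposition 2 in [16], up to the form of the logarithm. Under (1), the last term is $O(n^{-1-2\alpha/(1+2\alpha)}\log^6n)$, which is negligible. For $n\ge n_0(\alpha,R,M)$, the choice $2^J\asymp(R^4n^2/(M\log n))^{1/(1+4\alpha)}$ therefore gives the bound
$$C(\alpha)(RM^\alpha)^{\frac4{1+4\alpha}}\big(\sqrt{\log n}/n\big)^{\frac{8\alpha}{1+4\alpha}}.$$
Thus the dependence on $R$ and $M$ in Theorem 1 of [16] is also recovered.

2) The lag $T$ appears in the proof only. Dependence beyond this lag acts as a bias of size $Mb_T$. Dependence below it multiplies the variance by $v(T)$.

## 5. Proofs

The letters $c,C$ stand for positive constants. They are absolute until the end of Section 5.2. Afterwards they may depend on $(\alpha,R,M)$, and $O(\cdot)$ and $o(\cdot)$ may also depend on $b$. We always assume $0\le f\le M$ and $\beta(k)\le b_k$.

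We use two known results.

**(B)** (Berbee [1], applied successively.) *Let $F_1,\dots,F_r$ be finite sets with $\min F_{i+1}-\max F_i\ge k$, and let $Y_i=(X_j)_{j\in F_i}$. On an enlarged space there are independent vectors $Y_1^*=Y_1,Y_2^*,\dots,Y_r^*$ such that $Y_i^*$ has the law of $Y_i$ and $\mathbb P(Y_i^*\ne Y_i)\le\beta(k)$.*

In particular, treating the $Y_i$ as independent changes the expectation of a function with values in $[0,A]$ by at most $(r-1)Ab_k$.

**(F)** (Feige [11], Theorem 1.) *If $\xi_1,\dots,\xi_r$ are independent, nonnegative and have means at most $\mu$, where $\mu>0$, then $\mathbb P\big(\sum\xi_i<\sum\mathbb E\xi_i+\mu\big)\ge1/13$.*

The next four lemmas are proved in the Appendix. Part (a) of the first one is a form of Viennet's inequality [21].

**Lemma 1.** *(a) For each $T\ge1$ there is a function $W_T\ge1$ with $PW_T\le4s(T)$ and $PW_T^2\le16v(T)$ such that, if $u$ is bounded and $F$ lies in an interval of $T$ integers,*
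$$|F|\operatorname{Var}(P_Fu)\le P(u^2W_T)\le4\sum_{k=0}^{T-1}\min\big(Pu^2,\|u\|_\infty^2b_k\big).$$
*(b) If $u_1,\dots,u_p$ take values in $[0,M]$, then $\mathbb E\max_j|\nu_Fu_j|\le CM\sqrt{\Phi(|F|/p)}$ for every finite $F$.*

**Lemma 2.** *Let $I$ and $H$ be intervals of any lengths $N$ and $m$. Suppose that $X_I=(X_i)_{i\in I}$ and $X_H$ keep their laws but are made independent. Set*
$$\Gamma=\max_{F\subset H,\ |F|\ge m/2}\mathbb E\big[\,|\nu_F(\widehat f_{I,J}-f_J)|\ \big|\ X_I\big].$$
*Then $\mathbb E\Gamma\le10Mb_T+C\sqrt{M2^Jv(T)/(mN)}$ for all $T\ge1$.*

**Lemma 3.** *If $\xi_1,\dots,\xi_5$ are i.i.d. with sample median $\xi$, and $A>0$, then $\mathbb E\min(|\xi|,A)^2\le21\big(\mathbb E\min(|\xi_1|,A)\big)^2$.*

**Lemma 4.** *Let $\lambda(x)=\min_{q\ge1}(b_q+q/x)$, the minimum being over integers.*

*(a) For $x\ge1$, $\lambda(x)\le2\sqrt{\Phi(x)}$. If $\alpha\ge1/2$, then also $\Psi_\alpha(x)\le3\Phi(x)$.*

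*(b) One has $\lambda(n)\le2\epsilon_n$, and $b_N\le C\epsilon_n^2$ for the integer $N$ of Section 2.*

We first analyse one stretch with a fixed function $g$.

**Proposition 2.** *Let $A\ge M$, let $g$ be deterministic with $0\le g\le A$, and let $\Delta=S(g)+2Pg-\theta$. For all $J\in\mathcal J$ and $T\ge1$,*
$$\mathbb E\min(|\Delta|,A)\le C\Big[e_J+Mb_T+\frac{\sqrt{M2^Jv(T)\Lambda}}n+A\lambda(m)+Z\Big],$$
*where*
$$Z=\mathbb E\max_{j\in\mathcal J}\big(\nu_I(f_j-g)-e_j\big)_++\mathbb E|\nu_I(f_J-g)|+\max_{q\in\mathcal Q}\mathbb E|\nu_{H_{1,q}}(f_J-g)|.$$

### 5.1. Proof of Proposition 2

Write $\lambda=\lambda(m)$. Then $\lambda\ge\max(b_m,1/m)$. We may assume $\lambda\le1/200$, since the bound is trivial otherwise.

Apply (B) to $I,H_1,\dots,H_K$, and let $S^*_{j,q,r}$ be the statistics computed from the independent copies. By Markov's inequality, outside an event of probability $128b_m$, at most $K/128$ of the blocks $H_r$ differ from their copies.

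Given $X_I$, the variables $S^*_{j,q,r}$, $r\le K$, are i.i.d. Since $P\widehat f_{I,j}=P_If_j$, their conditional mean is
$$\mu_j=\theta-2Pg-e_j+\nu_I(f_j-g).$$

**Control of the upper deviations.** Let $q$ be the power of 2 with $50m\lambda\le q<100m\lambda$. It belongs to $\mathcal Q$. An integer attaining $\lambda(m)$ is at most $m\lambda\le q$, so $b_q\le\lambda$.

The set $H_{r,q}$ consists of $m/(2q)$ runs. By (B), they can be made independent at a cost of at most $mb_q/(2q)\le1/100$ in probability. Given $X_I$, the average of $\widehat f_{I,j}-g+A$ over a run is nonnegative and has mean at most $M+A\le2A$. Thus (F) gives
$$\mathbb P\big(S^*_{j,q,r}\le\mu_j+400A\lambda\mid X_I\big)\ge\frac1{13}-\frac1{100}>\frac1{16}.$$
By Chernoff's bound, this inequality holds for at least $5K/128$ values of $r$, except with probability $\exp(-9K/2048)\le n^{-3}$. Discarding the blocks that differ from their copies leaves at least $K/32$ values. Taking the union over $j\in\mathcal J$, we obtain
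$$\Delta\le\max_{j\in\mathcal J}\big(\nu_I(f_j-g)-e_j\big)+400A\lambda.\tag{6}$$

**Control of the lower deviations.** Let $\Gamma$ be the variable of Lemma 2 at level $J$, and let $\Gamma'$ be the last term of $Z$. For every $q\in\mathcal Q$,
$$\mathbb E\big[\,|S^*_{J,q,r}-\mu_J|\ \big|\ X_I\big]\le\Gamma+\Gamma'.$$
Hence $S^*_{J,q,r}<\mu_J-128(\Gamma+\Gamma')$ has conditional probability at most $1/128$. By Chernoff's bound, this happens for fewer than $3K/128$ values of $r$, except with probability $e^{-K/128}\le n^{-3}$. For the original blocks, it then happens for fewer than $K/32$ values. Taking the union over $q\in\mathcal Q$, we obtain
$$\Delta\ge-e_J+\nu_I(f_J-g)-128(\Gamma+\Gamma').\tag{7}$$

The probability that (6) or (7) fails is at most $128b_m+C\Lambda n^{-3}\le C\lambda$. We conclude with Lemma 2, since $mN\ge cn^2/\Lambda$. ∎

### 5.2. Proof of Proposition 1

Let $\tau=2P_{I_0}f-\theta$, which lies in $[-\Lambda,\Lambda]$. Let $\tau'$ be its analogue for the reversed sample. The weighted mean of $\tau$ and $\tau'$, with the weights of (2), is $\theta+L_n$. Reversing time preserves $f$ and the coefficients $\beta(k)$, and the argument below applies to either half. It therefore suffices to bound $\mathbb E(\widetilde\theta-\tau)^2$.

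Write $\omega=\omega_n$ and $\epsilon=\epsilon_n$. By (B) and Lemma 4(b), we may treat $I_0,I_1,I_2$ and the five stretches as independent, at a cost of $28\Lambda^2b_N\le C\Lambda^2\epsilon^2$.

Concavity gives $\omega(e)\le\epsilon(e+\epsilon)$ for all $e\ge0$. If $|u|\le\Lambda$ and $F\subset\{1,\dots,n\}$, Lemma 1(a) and $Pu^2\le M\|u\|_2^2$ give
$$\mathbb E(\nu_Fu)^2\le\frac{4n\Lambda^2}{|F|}\,\omega(\|u\|_2^2)\le\frac{4n\Lambda^2}{|F|}\,\epsilon\,(\|u\|_2^2+\epsilon).\tag{8}$$

Now let $|F|=N$, and let $(u_j)_{j\in\mathcal J}$ be deterministic functions bounded by $\Lambda$. By (8), the variable $\xi=\max_j|\nu_Fu_j|/(\|u_j\|_2^2+\epsilon)^{1/2}$ satisfies $\mathbb E\xi^2\le C\Lambda^3\epsilon$. Since $2|\nu_Fu_j|\le(\|u_j\|_2^2+\epsilon)/2+2\xi^2$,
$$\mathbb E\max_j\Big(2|\nu_Fu_j|-\tfrac12\|u_j\|_2^2\Big)_+\le C\Lambda^3\epsilon.\tag{9}$$

**Control of $\widehat g$.** Condition on $X_{I_1}$ and put $u_j=g_j-f$. The criterion defining $\widehat g$ equals $\|u_j\|_2^2-2\nu_{I_2}u_j$, up to a term free of $j$. If $\zeta$ denotes the maximum in (9) for $F=I_2$, it follows that
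$$\|\widehat g-f\|_2^2\le3\|u_j\|_2^2+4\zeta\quad\text{for all }j\in\mathcal J.$$
Truncation at $\Lambda\ge M$ reduces the distance to $f$. Since $\sum_k\phi_{j,k}^2=2^j$, Lemma 1(a) gives $\mathbb E\|u_j\|_2^2\le e_j+4\cdot2^js(n)/N$. Hence $\mathbb E\|\widehat g-f\|_2^2\le C(\delta_n+\Lambda^3\epsilon)$, and by concavity
$$\mathbb E\,\omega(\|\widehat g-f\|_2^2)\le C\Lambda^3\omega(\delta_n+\epsilon).\tag{10}$$

**Control of $\widetilde\theta-\tau$.** Condition on $X_{I_1}$ and $X_{I_2}$, and write $g=\widehat g$ and $w=\omega(\|g-f\|_2^2)$. Let $\overline\Delta$ be the median of the five i.i.d. variables $S^{(i)}(g)+2Pg-\theta$. Before projection on $[-\Lambda,\Lambda]$, the error equals $2\nu_{I_0}(g-f)+\overline\Delta$. Therefore
$$|\widetilde\theta-\tau|\le2|\nu_{I_0}(g-f)|+2\min(|\overline\Delta|,\Lambda).$$
By (8), the first term has conditional second moment at most $C\Lambda^2w$.

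For the second term we use Lemma 3 and Proposition 2 with $A=\Lambda$. By Lemma 4(b), $A\lambda(m)\le\Lambda(n/m)\lambda(n)\le C\Lambda^2\epsilon$. In $Z$, write $f_j-g=(f_j-f)+(f-g)$. Using (9) with $u_j=f_j-f$, then (8) and $n/m\le C\Lambda$, we get
$$Z\le C\Big[\Lambda^3\epsilon+\sqrt{\Lambda^3\epsilon(e_J+\epsilon)}+\sqrt{\Lambda^3w}\Big]\le C\Big[e_J+\Lambda^3\epsilon+\sqrt{\Lambda^3w}\Big].$$
The conditional second moment of $\widetilde\theta-\tau$ is thus at most
$$C\Big[e_J^2+M^2b_T^2+\frac{M2^Jv(T)\Lambda}{n^2}+\Lambda^6\epsilon^2+\Lambda^3w\Big].$$
The result follows from (10) and $\epsilon^2\le\omega(\delta_n+\epsilon)$. ∎

### 5.3. Proof of Theorem 1

For $1\le x\le n$, condition (1) implies
$$\inf_{J\in\mathcal J,\,T\ge1}\Big[e_J^2+M^2b_T^2+\frac{M2^Jv(T)}{x^2}\Big]\le C\Psi_\alpha(x).\tag{11}$$
Indeed, if $v(T)\le x^2$, choose $J$ with $2^J\le(x^2/v(T))^{1/(1+4\alpha)}<2^{J+1}$. If $v(T)>x^2$, the bracket defining $\Psi_\alpha$ exceeds 1, whereas it is at most 2 for $T=1$. These choices of $J$ and $T$ do not depend on the law in $\mathcal P_\alpha$.

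(i) Apply Proposition 1 and (11) with $x=n/\sqrt\Lambda$. Then use $\omega_n\le s(n)/n$ and $\mathbb EL_n^2\le16M^2s(n)/n$, which follows from Lemma 1(a).

(ii) Since $b$ is summable, $\epsilon_n=O(n^{-1/2})$ and $\delta_n=O(n^{-2\alpha/(1+2\alpha)})$, uniformly over $\mathcal P_\alpha$. So $\delta_n+\epsilon_n=O(n^{-\kappa})$ for some $\kappa>0$, and
$$n\,\omega_n(\delta_n+\epsilon_n)\le O(n^{-\kappa/2})+\sum_{k\ge n^{\kappa/2}}b_k=o(\log^{-6}n).$$
This proves (3), and the risk bound follows since $\mathbb EL_n^2=O(1/n)$.

The covariances of $f(X_i)$ are summable, so $n\mathbb EL_n^2\to\sigma^2$. A bounded stationary sequence with summable strong mixing coefficients obeys the central limit theorem (Ibragimov [13]), and these coefficients are at most $\beta(k)$. Thus $\sqrt nL_n\to\mathcal N(0,\sigma^2)$, the case $\sigma=0$ being immediate. Both limits pass to $\widehat\theta$ by (3).

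(iii) Here $v$ is bounded and $n\omega_n(\delta)=O(\delta^{1-1/a})$. Hence $\epsilon_n=O(n^{-a/(a+1)})=O(n^{-2\alpha/(1+2\alpha)})$. The last term of Proposition 1 is then
$$O\big(n^{-1-(1-1/a)\,2\alpha/(1+2\alpha)}\log^6n\big).$$
This is $o(n^{-8\alpha/(1+4\alpha)})$ because $a>2\alpha(1+4\alpha)$.

(iv) Both $\check\theta$ and $\theta$ lie in $[0,M]$. By (B), the five stretches can be made independent at a cost of $4M^2b_N$. Apply Lemma 3 and Proposition 2 with $g=0$ and $A=M$. Lemmas 1(b) and 4(a) give $Z+M\lambda(m)\le C\sqrt{\Phi(n/\Lambda)}$, and (11) bounds the other terms. ∎

### 5.4. Proof of the upper bound in Theorem 2

Take ten intervals of length $N'=\lfloor n/20\rfloor$, separated by gaps of length $N'$, and group them into five pairs $(I,H)$. Compute $P_H\widehat f_{I,J}$ for each pair, take the median, and truncate it at $M$. By (B), the ten blocks can be made independent at a cost of $9M^2b_{N'}$. Now
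$$P_H\widehat f_{I,J}-\theta=-e_J+\nu_If_J+\nu_Hf_J+\nu_H(\widehat f_{I,J}-f_J).$$
By Lemmas 1(b) and 2, the mean absolute value of this variable is at most
$$C\Big[e_J+\sqrt{\Phi(n)}+Mb_T+\sqrt{M2^Jv(T)}/n\Big].$$
Choose $J$ and $T$ as in (11) with $x=n$, and apply Lemma 3. ∎

### 5.5. Proof of the lower bound in Theorem 2 and of Theorem 3

We use random sign perturbations as in [2, 3, 10], and a constrained risk argument in the spirit of Brown and Low [4]. They are applied to sequences that repeat their values for various lengths of time. Markov chains with this feature appear in Doukhan, Massart and Rio [9].

Fix an estimator $U_n$, and write $r_\alpha=\mathcal R(U_n,\mathcal P_\alpha)$ and $r_\infty=\mathcal R(U_n,\mathcal P_\infty)\le r_\alpha$. Fix an integer $\ell\ge2/M$.

**A testing inequality.** Suppose that $\theta=\theta_0$ under a null law, and that $\theta=\theta_0+\rho$ under each of finitely many alternatives. Suppose also that the likelihood ratio of their mixture has second moment at most $e^\chi$ under the null. Let $r'$ be the risk under the null and $r''$ the largest risk under the alternatives.

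Consider the event $\{U_n\ge\theta_0+\rho/2\}$. The Markov and Cauchy–Schwarz inequalities give $1\le4r''/\rho^2+(4e^\chi r'/\rho^2)^{1/2}$. Hence
$$r''+e^\chi r'\ge\rho^2/16.\tag{12}$$

**A family of stationary sequences.** Let $T_0,\dots,T_d\ge1$ be integers, and let $z_0,\dots,z_d>0$ satisfy $\sum z_l\le1/2$. Let $p_*,p_0,\dots,p_d$ be densities, and put $T_*=1$.

Let $(\tau_i,V_i)_{i\in\mathbb Z}$ be i.i.d. pairs. The label $\tau_i$ equals $l\in\{0,\dots,d\}$ with probability $\pi_l=z_l/T_l$, and equals $*$ otherwise. Given $\tau_i$, the variable $V_i$ has density $p_{\tau_i}$. Say that $j$ *covers* $i$ if $j\le i<j+T_{\tau_j}$. Let $j(i)$ be the smallest index covering $i$, and set $X_i=V_{j(i)}$.

**Lemma 5.** *This sequence is stationary. Its marginal density is $w_*p_*+\sum_lw_lp_l$, where the weights do not depend on the densities and satisfy $z_l/2\le w_l\le z_l$. Moreover,*
$$\beta(k)\le2\sum_{l:\,T_l>k}z_l\qquad(k\ge1).$$

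**The term $b_{2n}$.** Assume $b_{2n}>0$. Take $d=0$, $T_0=2n$, $z_0=b_{2n}/2$ and $p_*=p_0=f$. By Lemma 5, $\beta(k)\le b_k$.

For $-n<j\le0$, the events $\{j(1)=j\}$ are disjoint. Each has probability at least $\pi_0/2$, by the proof of Lemma 5, and each implies $X_1=\dots=X_n=V_j$. So, on an event of probability at least $b_{2n}/8$ determined by the labels, the sample reduces to a single draw from $f$.

Take $f$ uniform on $[0,\ell)$, and then uniform on $[0,2\ell)$. Both laws belong to $\mathcal P_\infty$. The minimum of the two densities has integral $1/2$, and the two values of $\theta$ differ by $1/(2\ell)$. Therefore
$$r_\infty\ge c\,b_{2n}.\tag{13}$$

**Choice of the holding times.** Given $y\in(0,1]$, let $d\ge0$ be the smallest integer with $2^{-d}\le y$. For $0\le l\le d$, set
$$z_l=2^{-l-2},\qquad T_l=\#\{k\ge0:b_k\ge2^{-l}\}.$$
Then $z_l\ge y/8$, and $T_l>k$ if and only if $2^{-l}\le b_k$. Lemma 5 gives $\beta(k)\le b_k$, whatever the densities $p_l$.

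Let $T(y)$ be the smallest $T\ge1$ with $b_T\le y$. For $k<T(y)$ we have $b_k\ge2^{-d}$, so $\sum_{l:T_l>k}z_l\ge b_k/8$. Summing over $k$ with the weights $1$ and $2k+1$ yields
$$\mathcal W:=\sum_lz_lT_l\ge\frac{s(T(y))}8,\qquad \mathcal V:=\sum_lz_lT_l^2\ge\frac{v(T(y))}8.\tag{14}$$

If $T_d>2n$, then $b_{2n}\ge2^{-d}\ge y^2/2$, and (13) gives $r_\infty\ge cy^2$. This proves the bound sought in each of the next two steps. We may therefore assume $T_d\le2n$. The sample is then a function of the $3n$ independent pairs $(\tau_i,V_i)$, $-2n<i\le n$, and we apply (12) to these pairs.

**The term $\Phi(n)$.** Take $y^2=\Phi(n)/2\le1$. The definition of $\Phi$ gives $s(T(y))\ge ny^2$, so $\mathcal W\ge ny^2/8$. For $0\le h\le1/3$, let
$$p^{(h)}=\ell^{-1}\big[(\tfrac23+h)\mathbb 1_{[0,\ell)}+(\tfrac13-h)\mathbb 1_{[\ell,2\ell)}\big].$$
Under the null, all the densities equal $p^{(0)}$. Under the alternative, $p_*=p^{(0)}$ and $p_l=p^{(h_l)}$, with
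$$h_l=\frac{yT_l}{24\mathcal W}\le\frac y{24z_l}\le\frac13.$$
The marginal density is then $p^{(h)}$ with $h=\sum w_lh_l\ge y/48$. Both laws lie in $\mathcal P_\infty$, and $\theta$ increases by at least $2h/(3\ell)\ge cy$.

The $\chi^2$ divergence for one pair is
$$\frac92\sum_l\pi_lh_l^2=\frac{y^2}{128\,\mathcal W}\le\frac1{16n}.$$
Thus (12) holds with $\chi=3/16$, and
$$r_\infty\ge c\,\Phi(n).\tag{15}$$

**The term $\Psi_\alpha$.** Let $\alpha\le1/2$, $x=n/\sqrt t$ and $y^2=\Psi_\alpha(x)/2\le1$. The definition of $\Psi_\alpha$ and (14) give
$$\mathcal V\ge\tfrac18\,x^2y^{2+1/(2\alpha)}.\tag{16}$$
Choose $D=2^J$ with $64y^{-1/(2\alpha)}\le D<128y^{-1/(2\alpha)}$. In particular $D\ge64/y$.

Split $[0,\ell)$ into intervals $B_*,B_0,\dots,B_d$ of lengths $\ell w_*,\ell w_0,\dots,\ell w_d$. Under the null, each density is uniform on the corresponding interval. The marginal density is then uniform on $[0,\ell)$, so the null lies in $\mathcal P_\infty$.

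Let $\mathcal K_l$ be the set of $k$ such that $[k/D,(k+1)/D)\subset B_l$. Since $\ell w_lD\ge4$,
$$\ell w_lD/2\le|\mathcal K_l|\le\ell w_lD.$$
Put $\kappa=\min(1/8,R^2/128)$ and $h_l^2=\kappa yT_l^2/\mathcal V$. Then $h_l^2\le\kappa y/z_l\le1$. For signs $\sigma=(\sigma_k)$, define an alternative by multiplying each $p_l$ by
$$1+h_l\sum_{k\in\mathcal K_l}\sigma_k\psi(D\cdot-k).$$
Its marginal density is at most $2/\ell\le M$. Its Haar coefficients vanish outside level $J$, where their squares sum to
$$\rho=\sum_l\frac{|\mathcal K_l|h_l^2}{\ell^2D}\in\Big[\frac{\kappa y}{4\ell},\frac{\kappa y}\ell\Big].$$
Since $R^2D^{-2\alpha}\ge R^2y/128\ge\rho$, every alternative belongs to $\mathcal P_\alpha$. By orthogonality, $\theta$ increases by exactly $\rho$.

For one pair $(\tau_i,V_i)$, the product of the likelihood ratios for $\sigma$ and $\sigma'$ has null expectation $1+\sum_k\sigma_k\sigma'_kc_k$. Here, for $k\in\mathcal K_l$,
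$$c_k=\frac{h_l^2\pi_l}{\ell w_lD}\le\frac{2\kappa yT_l}{\ell D\mathcal V},\qquad\text{so that}\qquad\sum_kc_k^2\le\frac{4\kappa^2y^2}{\ell D\mathcal V}.$$
Averaging over independent uniform signs, the second moment of the mixture likelihood ratio is at most
$$\prod_k\cosh(3nc_k)\le\exp\Big(\frac{18n^2\kappa^2y^2}{\ell D\mathcal V}\Big)\le\exp\Big(\frac94\kappa^2t\Big)\le e^t,$$
where we used (16). Inequality (4) now follows from (12). Taking $t=(\eta/2)\log n$ gives the second assertion of Theorem 3.

Finally, the lower bound in Theorem 2 follows from (13), (15) and (4) with $t=1$ when $\alpha\le1/2$. When $\alpha>1/2$, Lemma 4(a) replaces (4). ∎

### 5.6. Proof of Corollary 1

Put $p=4\alpha/(1+4\alpha)$. If $b_{T-1}>0$, then
$$\min\big(b_{T-1}^2,(v(T)/x^2)^p\big)\le\Psi_\alpha(x)\le(v(\infty)/x^2)^p.$$
Hence $x^{2p}\Psi_\alpha(x)\to v(\infty)^p\in[1,\infty]$. In the same way, $x\Phi(x)\to s(\infty)$.

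Together with Theorems 1–3 and Comments 2 and 4 of Section 3, these limits give (i), and (ii) for $\alpha\le1/4$. With Lemma 4(a), they give (ii) for $\alpha\ge1/2$.

Let $1/4<\alpha<1/2$ and $a=4\alpha/(6\alpha-1)\in(1,2)$. If $b_k=O(k^{-a})$, then (5) holds with $\gamma=1/2$, and Theorem 2 gives $\mathcal R_n^*=O(1/n)$.

Conversely, suppose that $\Psi_\alpha(n)=O(1/n)$. There are then $C_1\ge1$ and integers $T_n$ such that
$$b_{T_n}\le C_1n^{-1/2},\qquad v(T_n)\le C_1n^{1-1/(4\alpha)}.$$
If $b_k>0$, take $n=\lfloor C_1^2b_k^{-2}\rfloor+1$. Then $k<T_n$, and so $k^2b_k\le v(T_n)=O\big(b_k^{-2+1/(2\alpha)}\big)$. This means that $b_k=O(k^{-a})$. ∎

## 6. Appendix

### 6.1. Proof of Lemma 1

(a) For $k\ge1$, let $\mu_k$ be the law of $(X_0,X_k)$ minus $P\otimes P$. Its positive and negative parts have mass at most $b_k$. They have the same marginals, and the negative part is dominated by $P\otimes P$. The average of the two marginals of the negative part is therefore $\eta_kP$, with $0\le\eta_k\le1$ and $P\eta_k\le b_k$. It follows that
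$$|\operatorname{Cov}(u(X_0),u(X_k))|\le\int\frac{u(x)^2+u(y)^2}2\,d|\mu_k|(x,y)=2P(u^2\eta_k).$$
Set $W_T=1+4\sum_{1\le k<T}\eta_k$ and $\eta_0=1$. Summing the covariances gives the variance bound. The other claims follow from $W_T\le4\sum_{k<T}\eta_k$ and $\big(\sum_{k<T}\eta_k\big)^2\le\sum_{k<T}(2k+1)\eta_k$.

(b) Cut an interval containing $F$ into runs of length $T$, the last one possibly shorter. Apply (B) separately to the odd runs and to the even runs. This gives variables $X_i^*$ with density $f$. With stars denoting the corresponding empirical quantities, part (a) gives
$$\mathbb P(X_i^*\ne X_i)\le b_T,\qquad\operatorname{Var}(P_F^*u)\le\frac2{|F|}P(u^2W_T),\tag{17}$$
for every subset $F$ of the interval and every bounded $u$. Hence
$$\mathbb E\max_j|\nu_Fu_j|\le Mb_T+M\sqrt{8p\,s(T)/|F|}.$$
It remains to optimize over $T$. ∎

### 6.2. Proof of Lemma 2

Carry out the coupling (17) independently on $I$ and on $H$. Write $h=\widehat f_{I,J}$, and let $h^*$ be its starred version. Then
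$$\nu_F(h-f_J)=(P_F-P_F^*)(h-f_J)+\nu_F^*(h-h^*)+\nu_F^*(h^*-f_J).$$
We bound the mean absolute value of each term, given $(X_I,X_I^*)$, by a quantity free of $F$.

The first term is at most, in absolute value,
$$\frac2m\sum_{i\in H}\mathbb 1_{X_i\ne X_i^*}\big(h(X_i)+h(X_i^*)+M\big).$$
Since $h$ is independent of the variables indexed by $H$, and $\mathbb Eh(x)=f_J(x)\le M$, this has expectation at most $6Mb_T$.

The second term contributes at most $2P|h-h^*|\le2M\|h-h^*\|_1$, which has expectation at most $4Mb_T$.

By (17), the third term contributes at most $\big(\frac4mP[(h^*-f_J)^2W_T]\big)^{1/2}$. The functions $\phi_{J,k}$ have disjoint supports, $P\phi_{J,k}^2\le M$, and $\sum_k\phi_{J,k}^2=2^J$. Using (17) again, and then the Cauchy–Schwarz inequality,
$$\mathbb E\,P[(h^*-f_J)^2W_T]\le\frac2N\sum_k\big(P(\phi_{J,k}^2W_T)\big)^2\le\frac{2M2^J}NPW_T^2\le\frac{32M2^Jv(T)}N.$$
Adding the three contributions proves the lemma. ∎

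### 6.3. Proof of Lemma 3

Let $\mu=\mathbb E\min(|\xi_1|,A)$. If $\min(|\xi|,A)>t$, then at least three of the variables $\min(|\xi_i|,A)$ exceed $t$. This has probability at most $10(\mu/t)^3$. The second moment is therefore at most $\mu^2+\int_\mu^\infty20\mu^3t^{-2}dt=21\mu^2$. ∎

### 6.4. Proof of Lemma 4

(a) Since $\lambda(x)\le2$ and $\Psi_\alpha(x)\le2$, we may assume $\Phi(x)<1$. Let $\Phi(x)<y^2<1$. Some $T$ satisfies $b_T\le y$ and $s(T)\le xy^2$.

Let $q\le T$ be the first index with $b_q\le y$. Then $qy\le s(q)\le xy^2$, so $q\le xy$ and $\lambda(x)\le2y$. Also $v(q)\le2q\,s(q)\le2x^2y^3$. If $\alpha\ge1/2$, then $4\alpha/(1+4\alpha)\ge2/3$, and so $\Psi_\alpha(x)\le3y^2$. Let $y^2$ decrease to $\Phi(x)$.

(b) Both claims are trivial if $\epsilon_n=1$. Otherwise, let $q$ be the first index with $b_q\le\epsilon_n$. Then $\min(q,n)\epsilon_n\le n\omega_n(\epsilon_n)=n\epsilon_n^2$. Hence $q\le n\epsilon_n$, and $\lambda(n)\le2\epsilon_n$.

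Moreover, $\epsilon_n^2\ge(N/n)\min(b_N,\epsilon_n)$. So either $b_N\le100\epsilon_n^2$ or $\epsilon_n\ge1/100$. In both cases $b_N\le10^4\epsilon_n^2$. ∎

### 6.5. Proof of Lemma 5

The sequence is a stationary function of i.i.d. pairs. Since $j(i)$ depends on the labels only, the marginal density is the stated mixture, with $w_l=\mathbb P(\tau_{j(i)}=l)$.

For $i-T_l<j\le i$, the event $\{j(i)=j,\ \tau_j=l\}$ means that $\tau_j=l$ and that no earlier index covers $i$. These two conditions are independent. The second has probability at least $1-\sum_{l'}\pi_{l'}T_{l'}\ge1/2$. Summing over $j$ gives $z_l/2\le w_l\le z_l$.

For $i\ge1$, define $X_i'$ by the same rule, using only the indices $j\ge1$. The sequence $(X'_i)_{i\ge k}$ is independent of $(X_i)_{i\le0}$. It coincides with $(X_i)_{i\ge k}$ unless some $j\le0$ covers $k$, which has probability at most
$$\sum_l\pi_l(T_l-k)_+\le\sum_{l:T_l>k}z_l.$$
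Replacing $X$ by $X'$ in the joint law, and then in the product of the marginals, gives the bound on $\beta(k)$. ∎

## References

[1] H.C.P. Berbee, *Random walks with stationary increments and renewal theory*. Math. Centre Tracts **112**, Amsterdam (1979).

[2] P. Bickel and Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** (1988) 381–393.

[3] L. Birgé and P. Massart, Estimation of integral functionals of a density. *Ann. Statist.* **23** (1995) 11–29.

[4] L.D. Brown and M.G. Low, A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** (1996) 2524–2535.

[5] T.T. Cai and M.G. Low, Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **34** (2006) 2298–2325.

[6] A. Cassel and A. Rosenberg, Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107 (2026).

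[7] C. Chesneau, M. Kachour and F. Navarro, A note on the adaptive estimation of a quadratic functional from dependent observations. *İstatistik* **6** (2013) 10–26.

[8] G. Cleanthous, A.G. Georgiadis and O.V. Lepski, Adaptive estimation of the $\mathbb L_2$-norm of a probability density and related topics, I and II. arXiv:2405.16515 and arXiv:2405.16527 (2024).

[9] P. Doukhan, P. Massart and E. Rio, The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30** (1994) 63–82.

[10] S. Efromovich and M. Low, On Bickel and Ritov's conjecture about adaptive estimation of the integral of the square of density derivative. *Ann. Statist.* **24** (1996) 682–686.

[11] U. Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* **35** (2006) 964–984.

[12] E. Giné and R. Nickl, A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** (2008) 47–61.

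[13] I.A. Ibragimov, Some limit theorems for stationary processes. *Theory Probab. Appl.* **7** (1962) 349–382.

[14] D. Källberg, N. Leonenko and O. Seleznjev, Statistical estimation of quadratic Rényi entropy for a stationary $m$-dependent sequence. arXiv:1303.1743 (2013).

[15] J. Klemelä, Sharp adaptive estimation of quadratic functionals. *Probab. Theory Related Fields* **134** (2006) 539–564.

[16] B. Laurent, Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM: PS* **9** (2005) 1–18.

[17] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** (2000) 1302–1338.

[18] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization*. Wiley (1983).

[19] H. Sang, Y. Sang and F. Xu, Kernel entropy estimation for linear processes. arXiv:1712.00196 (2017).

[20] A. Schick, On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** (1986) 1139–1151.

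[21] G. Viennet, Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* **107** (1997) 467–492.
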